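\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BS}{\operatorname{BS}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\el}{\operatorname{el}}
\newcommand{\uzeta}{\underline{\zeta}}
\newcommand{\ozeta}{\overline{\zeta}}
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }

\title{From Black-Scholes to Worst-Case Crashes:\\ Exact Option Prices under a Quota of Adversarial Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hedging game of Lam and Liu in which nature may replace up to $\ell$ of its small price moves by jumps with returns in $[-d,u]$. For every convex Lipschitz payoff and every $\ell$, we show that the value of the game converges to the Black-Scholes price of an explicitly transformed payoff, and we bound the rate. If the jumps go in one direction only, they add a Gamma variable to the log-price, with its tail in the opposite direction. If they go in both directions, we solve the resulting sequence of free boundary problems for calls and puts by proving that each jump preserves a log-concavity property of the option's second derivative. We also determine both wings of the implied volatility smile. In a market that can crash but cannot jump upward, implied volatility is strictly increasing in the strike.
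\end{abstract}

\section{Introduction}\label{sec:intro}
The seller of a European option owes an amount $g(S(T))$ that depends on the price of a stock at a future date $T$. For a call with strike $K$ this amount is $(S(T)-K)^+$, and for a put it is $(K-S(T))^+$. Black and Scholes~\cite{BS73} priced such a contract by the cost of a trading strategy that covers it when the stock follows a geometric Brownian motion. Market prices depart from their formula: the volatility needed to match a quote varies with the strike, a pattern known as the \emph{smile}. A standard response is to add random jumps to the model~\cite{Merton76,Kou02}. This requires a frequency and a distribution for events that are seldom observed.

Lam and Liu~\cite{LL14} treat hedging as a game of $\tau$ rounds, in each of which nature picks the return from a short interval. For convex payoffs the value tends to the Black-Scholes price. Motivated by the smile, they propose two ways to add jumps \cite[Appendix G]{LL14}. In the first the jumps are random, and the limit is a jump diffusion. In the second, nature holds a quota of $\ell$ jumps and decides when and how to spend them. This second model needs no probabilities, but they give only a dynamic program and an approximation scheme for it. Two questions remain.

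\emph{Q1. What replaces the Black-Scholes formula when nature holds $\ell$ jumps?}

\emph{Q2. What smile do adversarial jumps produce?}

One might expect $\ell$ jumps to act as $\ell$ wide steps of a binomial tree. They are worth more, because the \emph{threat} of a jump does not use up the quota. A trader who must survive a crash cannot hold too much stock. Nature can exploit this by raising the price for many rounds while keeping the crash in reserve.

The closest earlier work is the worst-case crash model of Hua and Wilmott~\cite{HW97}, which couples the Black-Scholes equation with an inequality between the values before and after a crash. M\"onnig~\cite{Monnig12} studied such problems by stochastic control. Menkens~\cite{Menkens16} gave closed-form worst-case prices of calls and puts under a jump of unknown time and size, and observed that they generate a smile. We have not been able to consult the last two works in full, and we claim no novelty for the one-jump call and put prices. To our knowledge, the problem has not been solved for general convex payoffs or for an arbitrary number of two-sided jumps, and the discrete game has not been shown to converge. Among related models, Abernethy et al.~\cite{AFW12} let the jumps vanish in the limit, and Nutz~\cite{Nutz15} proves a general superhedging duality with jumps but does not compute prices. Our upper bound uses the \emph{face-lifting} idea of Broadie, Cvitani\'c and Soner~\cite{BCS98}: a scale-invariant linear constraint that is imposed on the payoff survives averaging over returns.

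\myparab{Our work and contribution.} We answer both questions for every $\ell$ and every jump interval $[-d,u]$ with $0\le d<1$ and $u\ge0$.

1. For every convex Lipschitz $g$, the value converges at rate $O(\ell\log\tau/\sqrt\tau)$ to the Black-Scholes price of $J^\ell g$. The operator $J$ is a maximum over an explicit one-parameter family of distributions. For one-sided jumps it is linear, and a single distribution prices all convex payoffs. See Section~\ref{sec:limit}.

2. For two-sided jumps $J$ is nonlinear, and each application is a free boundary problem. We show that for calls and puts every one of these problems has a single boundary point. This gives an exact formula that needs one scalar root per jump. If $(1-d)(1+u)=1$, the formula is a finite sum of Poisson weights and needs no roots. See Section~\ref{sec:calls}.

3. The asymptotic slope of the right wing of the smile depends only on the largest \emph{downward} jump, and that of the left wing only on the largest \emph{upward} jump. Neither depends on $\ell$. With crashes alone the whole smile slopes upward, opposite to the equity skew that is usually attributed to crash risk. See Section~\ref{sec:smile}.

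We do not treat non-convex payoffs.

\section{Our model}\label{sec:model}
We use the adversarial jump model of~\cite{LL14}, with zero interest rate and the scaling of their Black-Scholes limit. The uncertainty sets for ordinary returns and for jumps are
\[
\mathcal U=[-\alpha,\beta]=\big[-\uzeta/\sqrt\tau,\ \ozeta/\sqrt\tau\,\big],\qquad \mathcal W=[-d,u],
\]
where $\uzeta,\ozeta>0$, $0\le d<1$, $u\ge0$ and $d+u>0$. We write
\[
A=1-d,\qquad B=1+u,\qquad \nu=\uzeta\ozeta,\qquad \epsilon=\tau^{-1/2}.
\]
In each round the trader holds $\Delta$ dollars of stock. Nature then picks a return in $\mathcal U$, or spends a jump and picks one in $\mathcal W$. Let $v_n(x,k)$ be the least capital that covers the option when the price is $x$ and there remain $n$ rounds and $k$ jumps. Thus $v_0(x,k)=g(x)$, and $v_{n+1}(x,k)$ is the value of the following program in $(p,\Delta)$:
\begin{equation}\label{eqn:lp}
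\begin{array}{lll}
\text{minimize}&p\\
\text{subject to}&p+r\Delta\ge v_n(x(1+r),k)&\text{for } r\in\mathcal U,\\
&p+r\Delta\ge v_n(x(1+r),k-1)&\text{for } r\in\mathcal W,\text{ if }k\ge1.
\end{array}
\end{equation}
The upper bound of the option price is $v_\tau(S_0,\ell)$.

\myparab{Risk-neutral moves.} A \emph{risk-neutral move} is a finitely valued random pair $(R,I)$ with $\E R=0$, where either $I=0$ and $R\in\mathcal U$, or $I=1\le k$ and $R\in\mathcal W$. Averaging the constraints in \eqref{eqn:lp} gives
\begin{equation}\label{eqn:dual}
v_{n+1}(x,k)\ge \E\, v_n(x(1+R),k-I).
\end{equation}
The move $(0,0)$ shows that $v_n$ is non-decreasing in $n$. In particular $v_n\ge g$, so early exercise does not change the recursion, and our results also give the upper bound for American options.

\myparab{Payoffs.} Let $\mathcal C_L$ be the set of convex $L$-Lipschitz functions on $(0,\infty)$. If $f\in\mathcal C_L$ and $Y>0$ has mean one, then $x\mapsto\E f(xY)$ lies in $\mathcal C_L$ and dominates $f$. Two such operators are
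\[
\Bin f(x)=\frac{\beta f(x(1-\alpha))+\alpha f(x(1+\beta))}{\alpha+\beta},\qquad
\BS f(x)=\E f(xZ),\quad Z=e^{\sqrt\nu N-\nu/2},
\]
where $N$ is standard Gaussian. In Section~\ref{sec:limit} and Appendix~\ref{asec:limit}, the constants $C$ and those in $O(\cdot)$ depend only on $\uzeta,\ozeta,d,u$, and $\tau$ is assumed to exceed such a constant.

\section{Explicit characterization of the limit of the hedging game}\label{sec:limit}
\myparab{The value of one jump.} Let $X$ be exponential with mean one. Independently, let $\xi$ equal $A$ with probability $u/(u+d)$ and $B$ otherwise, so that $\E\xi=1$. For $s\in[0,\infty]$ define
\begin{equation}\label{eqn:Y}
Y_s=\begin{cases}Ae^{dX}&X<s,\\ \xi e^{ds}&X\ge s,\end{cases}
\qquad\qquad
Y_{-s}=\begin{cases}Be^{-uX}&X<s,\\ \xi e^{-us}&X\ge s.\end{cases}
\end{equation}
Under $Y_s$, nature pushes the price up while threatening a crash. If the crash has not come by time $s$, it spends the jump on the two-sided move $\xi$. Under $Y_{-s}$ the directions are reversed. Direct integration gives $\E Y_s=1$ for all $s\in[-\infty,\infty]$, and clearly
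\begin{equation}\label{eqn:envelope}
Ae^{-uX}\le Y_s\le Be^{dX}.
\end{equation}
By dominated convergence, $s\mapsto Y_s$ is continuous in $L^1$. We may therefore define
\begin{equation}\label{eqn:J}
Jf(x)=\max_{s\in[-\infty,\infty]}\E f(xY_s).
\end{equation}
The operator $J$ maps $\mathcal C_L$ into itself, is monotone, commutes with adding an affine function, and satisfies $Jf\ge f$.

\myparab{Analysis.} We need three lemmas, which are proved in Appendix~\ref{asec:limit}. The first explains why the family \eqref{eqn:Y} is large enough: the delta hedge of $Jf$ survives every jump.

\begin{lemma}\label{lem:tangent}
Let $d,u>0$, $f\in\mathcal C_L$ and $F=Jf$. At every $x$ where $F$ is differentiable,
\[
F(x)+rxF'(x)\ge f(x(1+r))\qquad\text{for all }r\in[-d,u].
\]
\end{lemma}

The second compares $J$ with what each player can achieve in discrete time. Let $J_+$ be the operator \eqref{eqn:J} with $A,B$ replaced by $A_+=A/(1+\beta)<1$ and $B_+=B/(1-\alpha)>1$, and with $d,u$ changed accordingly.

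\begin{lemma}\label{lem:coupling}
There is an integer $m\le C\sqrt\tau\log\tau$ such that for all $f\in\mathcal C_L$ and $x>0$:
\begin{enumerate}
\item $J_+f(x)\le Jf(x)+CLx\epsilon$.
\item Nature has a sequence of at most $m$ risk-neutral moves, ending with its only jump, that multiplies the price by a factor $\hat Y$ with $\E f(x\hat Y)\ge Jf(x)-CLx\epsilon$.
\end{enumerate}
\end{lemma}

The third is a uniform version of the convergence of the binomial tree.

\begin{lemma}\label{lem:binomial}
If $f\in\mathcal C_L$ and $\tau/2\le n\le\tau$, then $|\Bin^nf(x)-\BS f(x)|\le CLx\,(\epsilon+1-n/\tau)$.
\end{lemma}

We can now answer Q1.

\begin{theorem}\label{thm:main}
For every $g\in\mathcal C_L$, $\ell\ge1$ and $S_0>0$,
\[
-C\ell LS_0\,\frac{\log\tau}{\sqrt\tau}\ \le\ v_\tau(S_0,\ell)-\BS(J^\ell g)(S_0)\ \le\ \frac{C\ell LS_0}{\sqrt\tau}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $G_{n,k}=\Bin^nJ_+^kg\in\mathcal C_L$. We first claim that for $k\ge1$,
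\begin{equation}\label{eqn:support}
\text{every supporting line of $G_{n,k}$ at $y$ dominates $G_{n,k-1}$ on $[A_+y,B_+y]$.}
\end{equation}
Write $\Bin^nf(y)=\E f(yZ_n)$, where $Z_n$ takes finitely many values. Apply Lemma~\ref{lem:tangent} for $J_+$, with $f=J_+^{k-1}g$, at the points $yZ_n$, and average. For all but countably many $y$ this gives
\[
G_{n,k}(y)+ryG_{n,k}'(y)\ge G_{n,k-1}(y(1+r))\qquad\text{whenever }1+r\in[A_+,B_+].
\]
Taking one-sided limits extends this to both one-sided derivatives at every $y$, and hence to all slopes between them. This proves \eqref{eqn:support}.

We now show $v_n(\cdot,k)\le G_{n,k}$ for all $k$, by induction on $n$. The case $n=0$ is $g\le J_+^kg$. For the step, fix $x$ and let $\Lambda$ be the affine function that agrees with $G_{n,k}$ at $x(1-\alpha)$ and $x(1+\beta)$. Then $\Lambda(x)=G_{n+1,k}(x)$, and $\Lambda\ge G_{n,k}$ between the two points. At some $y$ between them, $G_{n,k}$ has a supporting line parallel to $\Lambda$, and this line lies below $\Lambda$. Since $[A_+y,B_+y]\supseteq[Ax,Bx]$, \eqref{eqn:support} shows that $\Lambda\ge G_{n,k-1}$ on $[Ax,Bx]$ when $k\ge1$. By the induction hypothesis, $(p,\Delta)=(\Lambda(x),x\Lambda')$ is feasible in \eqref{eqn:lp}. This completes the induction.

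Iterating Lemma~\ref{lem:coupling}(1) gives $J_+^\ell g(x)\le J^\ell g(x)+C\ell Lx\epsilon$. Apply $\Bin^\tau$ and use Lemma~\ref{lem:binomial} to obtain the upper bound.

\emph{Lower bound.} Take $\hat Y$ from Lemma~\ref{lem:coupling}(2) for $f=J^{k-1}g$. By \eqref{eqn:dual} and the monotonicity of $v_n$ in $n$, we have $v_{n+m}(x,k)\ge\E v_n(x\hat Y,k-1)$. Since $\E\hat Y=1$, induction on $k$ gives
\[
v_{km}(x,k)\ge J^kg(x)-CkLx\epsilon .
\]
If $\ell m\le\tau/2$, let nature play the binomial move in the first $\tau-\ell m$ rounds. Then
\[
v_\tau(S_0,\ell)\ge\Bin^{\tau-\ell m}J^\ell g(S_0)-C\ell LS_0\epsilon\ge \BS(J^\ell g)(S_0)-C\ell LS_0(\epsilon+m/\tau).
\]
If $\ell m>\tau/2$, use $v_\tau(S_0,\ell)\ge g(S_0)\ge g(0+)-LS_0$ and $\BS(J^\ell g)(S_0)\le g(0+)+LS_0$. The gap is then at most $2LS_0\le4LS_0\ell m/\tau$. In both cases $m/\tau\le C\epsilon\log\tau$ finishes the proof.
\end{proof}

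\myparab{Explicit strategies.} The proof gives asymptotically optimal play for both sides. A trader who faces $k$ more jumps uses the binomial hedge of the payoff $J_+^kg$. Nature saves all its jumps for the last $O(\ell\sqrt\tau\log\tau)$ rounds.

\myparab{One-sided jumps.} In this case the maximum in \eqref{eqn:J} disappears.

\begin{corollary}\label{cor:gamma}
Let $g\in\mathcal C_L$, and let $\Gamma_\ell$ be a sum of $\ell$ independent copies of $X$, independent of $Z$. Then
\[
\lim_{\tau\to\infty}v_\tau(S_0,\ell)=
\begin{cases}
\E\, g\big(S_0Z\,(1-d)^\ell e^{d\Gamma_\ell}\big)&\text{if }u=0,\\[2pt]
\E\, g\big(S_0Z\,(1+u)^\ell e^{-u\Gamma_\ell}\big)&\text{if }d=0.
\end{cases}
\]
\end{corollary}

\begin{proof}
If $u=0$ then $\xi=1$. For $s\ge0$ we get $Y_{-s}=1$ and $Y_s=\E[Y_\infty\mid\min(X,s)]$. Jensen's inequality gives $Jf(x)=\E f(xY_\infty)$, and we iterate. The case $d=0$ is the same with $Y_{-\infty}$.
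\end{proof}

For example, the possibility of one crash of at most $20\%$ leads to a pricing distribution whose fifth moment is infinite.

\section{Exact prices for calls and puts}\label{sec:calls}
In this section $d,u>0$. By scaling and put-call parity it suffices to treat $g(x)=(x-1)^+$. Write $F_k=J^kg$. The limiting price of a call with strike $K$ is then $K\,\E F_\ell(S_0Z/K)$.

\myparab{Targets.} It is convenient to replace $s$ by the price $z\in[0,\infty]$ at which nature stops pushing. Starting from $x$, this \emph{target} is $z=xe^{ds}$ for $s\ge0$ and $z=xe^{us}$ for $s\le0$. Given $f\in\mathcal C_L$, write $\Phi(x,z)=\E f(xY_s)$ and $c(z)=\E f(z\xi)$. A change of variables gives
\begin{equation}\label{eqn:Phi}
\Phi(x,z)=\begin{cases}
\displaystyle (x/z)^{1/d}c(z)+\frac1d\int_x^z(x/y)^{1/d}f(Ay)\frac{\dd y}{y}&x\le z,\\[10pt]
\displaystyle (z/x)^{1/u}c(z)+\frac1u\int_z^x(y/x)^{1/u}f(By)\frac{\dd y}{y}&x\ge z,
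\end{cases}
\end{equation}
where the term containing $c(z)$ is absent if $z\in\{0,\infty\}$. Differentiating,
\begin{equation}\label{eqn:ode}
\Phi-d\,x\,\Phi_x=f(Ax)\quad(x\le z),\qquad\qquad \Phi+u\,x\,\Phi_x=f(Bx)\quad(x\ge z).
\end{equation}
At $x=z$ both equations give $z\Phi_x=(f(Bz)-f(Az))/(B-A)$, so $\Phi(\cdot,z)$ is continuously differentiable.

In general the best target depends on $x$. To see when it does not, define
\begin{equation}\label{eqn:Psi}
\Psi(z)=\int_{(Az,Bz)}(y-ABz)\,f''(\mathrm dy)=uAz\,f'(Az)+dBz\,f'(Bz)-f(Bz)+f(Az).
\end{equation}
Here $f''$ is a measure, and the second equality holds whenever $f'(Az)$ and $f'(Bz)$ exist.

\begin{lemma}\label{lem:target}
If $\Psi\ge0$ on $(0,z^*)$ and $\Psi\le0$ on $(z^*,\infty)$, then $Jf=\Phi(\cdot,z^*)$.
\end{lemma}

\begin{proof}
The function $\Phi(x,\cdot)$ is continuous on $[0,\infty]$ and locally Lipschitz in the interior. By \eqref{eqn:Phi}, for almost every $z$ its derivative equals $\Psi(z)/((u+d)z)$ times a positive factor. The factor is $(x/z)^{1/d}$ for $z>x$ and $(z/x)^{1/u}$ for $z<x$.
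\end{proof}

\myparab{An invariant class.} We need a property that forces this sign pattern and is inherited by $Jf$. The mean of the density proportional to $y^\theta$ on $[A,B]$ increases continuously and strictly from $A$ to $B$ as $\theta$ runs over $\mathbb R$. Fix the unique $\theta$ for which the mean is $AB$, and call this density $q$.

\begin{definition}
A function $f\in\mathcal C_L$ is \emph{peaked at} $z\in(0,\infty)$ if $f''$ is continuous and positive, and $t\mapsto\log f''(e^t)-\theta t$ is concave on $\mathbb R$ with a maximum at $\log z$.
\end{definition}

\begin{lemma}\label{lem:peak}
If $f$ is peaked at $z_0$, then $\Psi$ has a zero in $[z_0/B,\,z_0/A]$. For any such zero $z$, we have $Jf=\Phi(\cdot,z)$, and $Jf$ is peaked at $z$.
\end{lemma}

This is the key step, and it is proved in Appendix~\ref{asec:peak}. The function $Jf$ is glued from solutions of two different equations, and neither equation preserves log-concavity for arbitrary boundary data. The optimality condition $\Psi(z)=0$ turns out to imply the four boundary inequalities that are needed. The location of the zero matters as well, since it keeps the number of pieces from growing with $k$.

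\begin{theorem}\label{thm:call}
For every $k\ge1$ there are a number $z_k>0$ and polynomials $P_k,Q_k$ of degree $k-1$ with
\begin{equation}\label{eqn:twopiece}
F_k(x)=\begin{cases}x^{1/d}P_k(\log x)&x\le z_k,\\ x-1+x^{-1/u}Q_k(\log x)&x\ge z_k.\end{cases}
\end{equation}
They are determined as follows. First,
\[
z_1=\frac1{AB},\qquad P_1=\frac{d^2\,z_1^{-1/d}}{A(u+d)},\qquad Q_1=\frac{u^2\,z_1^{1/u}}{B(u+d)}.
\]
For $k\ge2$, the function \eqref{eqn:Psi} with $f=F_{k-1}$ has a zero in $[z_{k-1}/B,\,z_{k-1}/A]$, and $z_k$ is any such zero. Then
\begin{equation}\label{eqn:poly}
P_k'(t)=-\frac{A^{1/d}}{d}P_{k-1}(t+\log A),\qquad Q_k'(t)=\frac{B^{-1/u}}{u}Q_{k-1}(t+\log B),
\end{equation}
and both constant terms are fixed by $F_k(z_k)=\E F_{k-1}(z_k\xi)$. With $k$ jumps left, the target $z_k$ is optimal from every starting price.
\end{theorem}

\begin{proof}
For $f=g$ we have $\Psi(z)=1-ABz$ on $(1/B,1/A)$, and $\Psi=0$ elsewhere. Lemma~\ref{lem:target} gives $F_1=\Phi(\cdot,z_1)$. Now $g(Ax)=0$ for $x\le z_1$, and $g(Bx)=Bx-1$ for $x\ge z_1$. Solving \eqref{eqn:ode} with $F_1(z_1)=c(z_1)$ gives the stated $P_1$ and $Q_1$. Consequently
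\[
(u+d)\,z_1^2\,F_1''(x)=\begin{cases}(x/z_1)^{1/d-2}&x\le z_1,\\ (x/z_1)^{-1/u-2}&x\ge z_1.\end{cases}
\]
Lemma~\ref{lem:endpoint} in the appendix shows that $-1/u-2<\theta<1/d-2$, so $F_1$ is peaked at $z_1$.

By Lemma~\ref{lem:peak} and induction, $z_k$ exists, $F_k=\Phi(\cdot,z_k)$ with $f=F_{k-1}$, and $F_k$ is peaked at $z_k$. If $x\le z_k$ then $Ax\le z_{k-1}$, and if $x\ge z_k$ then $Bx\ge z_{k-1}$. So each equation in \eqref{eqn:ode} involves only one piece of $F_{k-1}$. Define functions $P_k,Q_k$ by \eqref{eqn:twopiece}. Then \eqref{eqn:ode} becomes \eqref{eqn:poly}, so they are polynomials of degree $k-1$.
\end{proof}

The limiting price is therefore a finite sum of terms $\E[Z^a(\log Z)^j;\,Z\le b]$ and their complements. Each is explicit in terms of the Gaussian density and distribution function. For one jump, direct integration gives $F_1(x)=\E(xABe^{dX-uX'}-1)^+$, with $X'$ an independent copy of $X$. Up to a shift, this is the double exponential jump of Kou~\cite{Kou02}, with its upper tail set by $d$ and its lower tail set by $u$.

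\myparab{Symmetric jumps.} If the jumps of the log-price range over $[-w,w]$, the recursion has a closed-form solution. Let $\pi_j(\sigma)=e^{-\sigma}\sigma^j/j!$ for $j\ge0$, and let $\pi_{-1}=0$.

\begin{theorem}\label{thm:sym}
Let $A=e^{-w}$, $B=e^w$ and $b=\tanh(w/2)$. Put $a_0=b$ and $a_j=(b-w/2)(1-b)^j$ for $j\ge1$. Then the strike is an optimal target at every stage, and
\begin{equation}\label{eqn:sym}
F_\ell(x)=(x-1)^++\min(x,1)\sum_{k=0}^{\ell-1}\sum_{j=0}^ka_j\,\pi_{k-j}\!\left(\frac{|\log x|+kw}{e^w-1}\right).
\end{equation}
\end{theorem}

\begin{proof}
We first show by induction that we may take $z_k=1$, and that $F_k(x)=(x-1)^++\min(x,1)\,h_k(|\log x|)$ for some function $h_k$. We have $h_0=0$ and $z_1=1$. If $k\ge2$ and $F_{k-1}$ has this form, then $F_{k-1}(x)-x+1=xF_{k-1}(1/x)$. Hence $F_{k-1}''(x)=x^{-3}F_{k-1}''(1/x)$. The substitution $y\mapsto1/y$ in \eqref{eqn:Psi} gives $\Psi(1)=-\Psi(1)$, so we may take $z_k=1$.

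For $y\ge0$ write $F_k(e^y)=e^y-1+h(y)$ and $F_k(e^{-y})=e^{-y}\tilde h(y)$. Since $d/A=u$, the two equations in \eqref{eqn:ode} become the same equation for $h$ and for $\tilde h$. Also $h(0)=\tilde h(0)$. So $h=\tilde h=:h_k$, and
\begin{equation}\label{eqn:h}
h_k(y)+uh_k'(y)=h_{k-1}(y+w),\qquad h_k(0)-2h_k'(0)=1 .
\end{equation}
The second condition expresses the continuity of $F_k'$ at $1$. The conditions \eqref{eqn:h} determine $h_k$, because the homogeneous solution $h=e^{-y/u}$ has $h(0)-2h'(0)\ne0$.

Let $m_k(y)=\sum_{j=0}^ka_j\pi_{k-j}((y+kw)/u)$ and $m_{-1}=0$. From $\pi_i'=\pi_{i-1}-\pi_i$ we get $m_k(y)+um_k'(y)=m_{k-1}(y+w)$. Next, $b=u/(u+2)$, so applying $1-2\partial_y$ to $\pi_i((y+kw)/u)$ gives $(\pi_i-(1-b)\pi_{i-1})/b$ at the same argument. We have $a_j=(1-b)a_{j-1}$ for $j\ge2$, and $a_1-(1-b)a_0=-bw/u$. Therefore
\[
m_k(0)-2m_k'(0)=\pi_k(kw/u)-\frac wu\,\pi_{k-1}(kw/u),
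\]
which is $1$ for $k=0$ and $0$ for $k\ge1$. Thus $h_k=m_0+\dots+m_{k-1}$ solves \eqref{eqn:h}.
\end{proof}

In particular, for fixed $k$ and $w\to0$, one more jump adds $F_{k+1}(1)-F_k(1)\sim\frac w2\,k^ke^{-k}/k!$ to the transformed payoff at the strike.

\section{The volatility smile}\label{sec:smile}
We again allow $d=0$ or $u=0$, and we normalize $S_0=1$. Let $V(K)=K\,\E F_\ell(Z/K)$ be the limiting price of the call with strike $K$. Let $V_{\rm BS}(K,\sigma^2)$ be its Black-Scholes price when the total variance is $\sigma^2$. The maximum in \eqref{eqn:J} is attained, so $F_\ell(x)<x$ by induction, and hence $V_{\rm BS}(K,\nu)\le V(K)<1$. There is thus a unique \emph{implied variance} $\Sigma(K)\ge\nu$ with $V(K)=V_{\rm BS}(K,\Sigma(K))$. The next theorem answers Q2.

\begin{theorem}\label{thm:smile}
For every $\ell\ge1$,
\[
\lim_{K\to\infty}\frac{\Sigma(K)}{\log K}=2\tanh\Big(\frac14\log\frac1{1-d}\Big),\qquad
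\lim_{K\to0}\frac{\Sigma(K)}{|\log K|}=2\tanh\Big(\frac14\log(1+u)\Big).
\]
Moreover, $\Sigma$ is strictly increasing on $(0,\infty)$ if $u=0$, and strictly decreasing if $d=0$.
\end{theorem}

The passage from price decay to implied variance below is the one behind the moment formula of Lee~\cite{Lee04}. For monotonicity we use the variation diminishing property of the Gaussian kernel~\cite{Karlin68}: convolving a bounded integrable function with a Gaussian density does not increase its number of sign changes.

\begin{proof}
\emph{Wings.} Read $1/0$ as $\infty$, and let $1<a<1/d$. We have $(x-1)^+\le x^a$, and $\sup_s\E Y_s^a<\infty$ by \eqref{eqn:envelope}. So $F_\ell(x)$ is at most a constant times $x^a$. If $d>0$, then also
\[
F_\ell(x)\ge\E(xY_\infty-1)^+=(d/A)(Ax)^{1/d}\qquad\text{for }x\le1.
\]
Hence $-\log V(K)/\log K\to1/d-1$ as $K\to\infty$.

For puts, use $(1-x)^+\le x^{-a}$ with $0<a<1/u$ and the other half of \eqref{eqn:envelope}. If $u>0$, use also $\E(1-xY_{-\infty})^+=(u/B)(Bx)^{-1/u}$ for $x\ge1$. The put price $\Pi(K)=V(K)-1+K$ then satisfies $\log(\Pi(K)/K)/\log K\to1/u$ as $K\to0$.

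For fixed $0<\rho<2$, the Black-Scholes formula and the Gaussian tail asymptotic give
\[
V_{\rm BS}(K,\rho\log K)=K^{-(2-\rho)^2/(8\rho)+o(1)}\qquad(K\to\infty).
\]
The function $(2-\rho)^2/(8\rho)$ decreases from $\infty$ to $0$ on $(0,2)$, and at $\rho=2\tanh(t/4)$ it equals $1/(e^t-1)$. This is $1/d-1$ when $e^t=1/A$. Since $V_{\rm BS}$ increases with the variance, the first limit follows. The Black-Scholes put-call symmetry $\Pi(K)/K=V_{\rm BS}(1/K,\Sigma(K))$ gives the second, with $e^t=B$.

\emph{Monotonicity.} Let $u=0$, fix $\sigma^2>\nu$, and put $D(K)=V(K)-V_{\rm BS}(K,\sigma^2)$. Let $\chi$ be the density of $y_0+d\Gamma_\ell$, where $y_0=\ell\log A$. Let $\varphi$ be the Gaussian density with variance $\sigma^2-\nu$ and mean $-(\sigma^2-\nu)/2$. By Corollary~\ref{cor:gamma}, $KD''(K)$ is the convolution of $\chi-\varphi$ with the density of $\log Z$, evaluated at $\log K$.

The function $\chi-\varphi$ is negative to the left of $y_0$. To the right of $y_0$, $\log(\chi/\varphi)$ is $(\ell-1)\log(y-y_0)$ plus a polynomial of degree two. If $\ell=1$, it has at most two zeros. If $\ell\ge2$, it tends to $-\infty$ at $y_0$, and it has at most three zeros because its third derivative is positive. In both cases $\chi-\varphi$ changes sign at most three times, and so does $D''$. Both $D$ and $D'$ vanish at $0$ and at $\infty$, so each differentiation adds at least one sign change. Hence $D$ changes sign at most once.

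Suppose that $K_1<K_2$ and $\Sigma(K_1)>\Sigma(K_2)$, and choose $\sigma^2$ strictly between these values. Then $D(K_1)>0>D(K_2)$. Also $D(K)>0$ for large $K$, because $\Sigma(K)\to\infty$. This gives two sign changes, a contradiction. So $\Sigma$ is non-decreasing. If it equaled a constant $\sigma^2$ on an interval, the real-analytic function $V-V_{\rm BS}(\cdot,\sigma^2)$ would vanish everywhere, which contradicts $\Sigma(K)\to\infty$.

If $d=0$, the same count applies with $\chi$ reflected, and $\Sigma(K)\to\infty$ as $K\to0$.
\end{proof}

\appendix
\section{Missing proofs for the limit theorem}\label{asec:limit}

\subsection{Proof of Lemma~\ref{lem:tangent}}
We use the function $\Phi$ of \eqref{eqn:Phi}, for which $F=\max_z\Phi(\cdot,z)$. Let $F$ be differentiable at $x$, and let $z$ attain the maximum there. The function $F-\Phi(\cdot,z)$ is non-negative and vanishes at $x$, so $F'(x)=\Phi_x(x,z)$. Put
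\[
\delta(r)=F(x)+rxF'(x)-f(x(1+r)).
\]
By \eqref{eqn:ode}, one of $\delta(-d)$ and $\delta(u)$ is zero. Moreover,
\[
\frac{u\,\delta(-d)+d\,\delta(u)}{u+d}=F(x)-c(x)=F(x)-\Phi(x,x)\ge0 .
\]
Both weights are positive, so the other value is non-negative. Since $\delta$ is concave, it is non-negative on $[-d,u]$. \qed

\subsection{Proof of Lemma~\ref{lem:coupling}}
We have $|\E f(xY)-\E f(xY')|\le Lx\,\E|Y-Y'|$. So it suffices to construct couplings with $L^1$ error $O(\epsilon)$, uniformly in $s$. Let $\bar d=(1+d)/2<1$, and note that $\E[(1+X)e^{\bar dX}]<\infty$.

(1) The parameters of $J_+$ differ from those of $J$ by $O(\epsilon)$. Since $u+d>0$, so do the values and probabilities of the two-point variables $\xi_+$ and $\xi$. Couple them, independently of $X$, so that $\E|\xi_+-\xi|\le C\epsilon$. Let $Y_s^+$ be defined by \eqref{eqn:Y} with the new parameters and the same $X$. For large $\tau$ we have $1-A_+\le\bar d$, and the mean value theorem gives
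\[
|Y^+_s-Y_s|\le C\big(|\xi_+-\xi|+\epsilon(1+X)\big)e^{\bar dX}\qquad\text{for all }s.
\]
The right side has expectation $O(\epsilon)$.

(2) Let $s$ attain the maximum in \eqref{eqn:J}, and let $s_0=A^{-1}\log\tau$. If $|s|>s_0$, replace $s$ by whichever of $\pm s_0$ has the same sign. This changes $Y_s$ only on $\{X\ge s_0\}$. By \eqref{eqn:envelope}, the $L^1$ error is at most $\E[Be^{dX};X\ge s_0]=B/(A\tau)$. So assume $|s|\le s_0$.

Suppose first that $s\ge0$. If $d=0$ then $Y_s=1$, and nature makes a jump of size zero. Otherwise put $\eta=\log(1+\beta/d)$, which is of order $\epsilon$, and $j=\lfloor s/\eta\rfloor$. Nature repeats the following move until it jumps, but at most $j$ times. It plays the ordinary return $\beta$ with probability $e^{-\eta}=d/(d+\beta)$, and the jump $-d$ otherwise. This move has mean zero. If no jump has occurred after $j$ rounds, nature plays the jump $\xi-1$. At most $s_0/\eta+1=O(\sqrt\tau\log\tau)$ rounds are used.

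The number of ordinary moves can be realized as $n=\min(\lfloor X/\eta\rfloor,j)$. Then $\hat Y=Ae^{\hat d\eta n}$ if $X<j\eta$, and $\hat Y=\xi e^{\hat d\eta n}$ otherwise, where $\hat d=\log(1+\beta)/\eta=d+O(\epsilon)$. We have $0\le\min(X,s)-\eta n\le\eta$. The jump factors of $\hat Y$ and $Y_s$ agree unless $j\eta\le X<s$. Hence
\[
|\hat Y-Y_s|\le C\big(\epsilon(1+X)+\mathbf 1\{s-\eta<X<s\}\big)e^{\bar dX},
\]
and the expectation is again $O(\epsilon)$.

Now suppose $s<0$. If $u=0$ then $Y_s=1$ as before. Otherwise nature plays the ordinary return $-\alpha$ with probability $u/(u+\alpha)$, and the jump $u$ otherwise. The same estimates hold with $\eta=\log(1+\alpha/u)$, with $|s|$ and $B$ in place of $s$ and $A$, and with $\log(1-\alpha)/\eta=-u+O(\epsilon)$ in place of $\hat d$. \qed

\subsection{Proof of Lemma~\ref{lem:binomial}}
The function $f(y)$ is an affine function plus $\int(y-K)^+f''(\mathrm dK)$, and $f''$ has total mass at most $2L$. Both operators fix affine functions, so it suffices to treat calls, uniformly in $K$. For $Y>0$ with mean one,
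\[
\E(xY-K)^+=x\,\tilde\E\big(1-K/(xY)\big)^+,
\]
where $\tilde\E$ refers to the measure with density $Y$. The integrand is a monotone function of $\log Y$ with values in $[0,1]$. So the error for a call is at most $x$ times the Kolmogorov distance between the two tilted laws of $\log Y$.

For $Y=Z$ the tilted law is Gaussian with mean $\nu/2$ and variance $\nu$. For the binomial tree it is the law of a sum of $n$ i.i.d.\ variables bounded by $C\epsilon$. By Taylor expansion, each has mean $\nu/(2\tau)+O(\epsilon^3)$ and variance $\nu/\tau+O(\epsilon^3)$. The Berry-Esseen theorem~\cite{Durrett} bounds the Kolmogorov distance from such a sum to the Gaussian of the same mean and variance by $3\mu_3/(\mu_2^{3/2}\sqrt n)$, where $\mu_i$ is the $i$-th absolute central moment of a summand. Here this bound is $O(\epsilon)$. The mean and variance of the sum differ from $\nu/2$ and $\nu$ by $O(\epsilon+1-n/\tau)$, which adds an error of the same order. \qed

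\section{Proof of Lemma~\ref{lem:peak}}\label{asec:peak}
For a positive function $p$, let $\el p(y)=yp'(y)/p(y)$ denote its elasticity. If $\log p(e^t)$ is concave, then $p$ is locally Lipschitz, and the one-sided elasticities $\el p(y\pm)$ exist and are non-increasing. We begin with the four boundary inequalities.

\begin{lemma}\label{lem:endpoint}
Let $p>0$ be such that $\log p(e^t)$ is concave on $\mathbb R$, $\int_A^Bp=1$ and $\int_A^Byp(y)\dd y=AB$. Put
\[
\lambda_-=\frac1d-2-\frac{A(B-A)}{dB}\,p(A),\qquad \lambda_+=-\frac1u-2+\frac{B(B-A)}{uA}\,p(B).
\]
Then
\[
\el p(A+)\ \ge\ \lambda_-\ \ge\ \theta\ \ge\ \lambda_+\ \ge\ \el p(B-).
\]
In particular, taking $p=q$ gives $-1/u-2<\theta<1/d-2$.
\end{lemma}

\begin{proof}
All integrals are over $[A,B]$. The moment conditions give $\int(B-y)p=dB$ and $\int(y-A)p=uA$. Integration by parts gives
\begin{align*}
\int(B-y)\,y\,p'(y)\dd y&=-A(B-A)p(A)-B+2AB=dB\,\lambda_-,\\
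\int(y-A)\,y\,p'(y)\dd y&=B(B-A)p(B)+A-2AB=uA\,\lambda_+ .
\end{align*}
So $\lambda_-$ and $\lambda_+$ are weighted averages of $\el p$ over $[A,B]$. This proves the two outer inequalities. It also shows that $\lambda_-=\lambda_+=\theta$ when $p=q$.

For the two inner inequalities it therefore suffices to show $p(A)\le q(A)$ and $p(B)\le q(B)$. Since $\log(p/q)$ is concave in $\log y$, the set $\{y\in[A,B]:p(y)>q(y)\}$ is an interval. Suppose it contains $A$, and let $y_1$ be its right endpoint. Then $(y_1-y)(p-q)$ is non-negative on $[A,B]$ and positive near $A$. But its integral is zero, since $p$ and $q$ have the same mass and mean. This is a contradiction. The endpoint $B$ is handled in the same way.
\end{proof}

Now let $f$ be peaked at $z_0$, and write $\gamma=f''$.

\myparab{Step 1: the target.} For $z>0$, let $p_z$ be the density on $[A,B]$ proportional to $\gamma(zy)$, and let $\mu(z)$ be its mean. Then $\Psi(z)$ has the sign of $\mu(z)-AB$. Recall that multiplying a density by a non-increasing function and renormalizing cannot raise its mean. If $z<z'$, concavity of $\log\gamma(e^t)$ makes $p_{z'}/p_z$ non-increasing. So the continuous function $\mu$ is non-increasing.

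The function $\gamma(y)y^{-\theta}$ is non-decreasing up to $z_0$ and non-increasing afterwards. Hence $p_z/q$ is non-decreasing for $z=z_0/B$ and non-increasing for $z=z_0/A$. It follows that $\mu(z_0/B)\ge AB\ge\mu(z_0/A)$, so $\Psi$ has a zero in the stated interval. For any such zero $z$, Lemma~\ref{lem:target} gives $F:=Jf=\Phi(\cdot,z)$. Replacing $f(x)$ by $f(zx)/z$, we may assume $z=1$.

\myparab{Step 2: the second derivative at the target.} By \eqref{eqn:ode}, $F$ has three continuous derivatives on each of $(0,1]$ and $[1,\infty)$. Write $\tilde\gamma=F''$. Differentiating \eqref{eqn:ode} once and then again gives
\begin{align}
x\tilde\gamma(x)&=\tfrac Ad\big(F'(x)-f'(Ax)\big),&
x\tilde\gamma'(x)&=\big(\tfrac1d-2\big)\tilde\gamma(x)-\tfrac{A^2}d\gamma(Ax)&&(x\le1),\label{eqn:left}\\
x\tilde\gamma(x)&=\tfrac Bu\big(f'(Bx)-F'(x)\big),&
x\tilde\gamma'(x)&=-\big(\tfrac1u+2\big)\tilde\gamma(x)+\tfrac{B^2}u\gamma(Bx)&&(x\ge1).\label{eqn:right}
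\end{align}
Let $M=\int_A^B\gamma$ and $p=\gamma/M$. Since $\Psi(1)=0$, Lemma~\ref{lem:endpoint} applies to $p$. We know that $F'(1)=(f(B)-f(A))/(B-A)$, so Taylor's formula gives
\[
F'(1)-f'(A)=\frac{\int_A^B(B-y)\gamma}{B-A}=\frac{dBM}{B-A},\qquad
f'(B)-F'(1)=\frac{\int_A^B(y-A)\gamma}{B-A}=\frac{uAM}{B-A}.
\]
The first equations in \eqref{eqn:left} and \eqref{eqn:right} thus give the same positive value $\tilde\gamma(1)=ABM/(B-A)$. So $\tilde\gamma$ is continuous. The second equations then give
\begin{equation}\label{eqn:junction}
\el\tilde\gamma(1-)=\lambda_-\ \ge\ \theta\ \ge\ \lambda_+=\el\tilde\gamma(1+).
\end{equation}

\myparab{Step 3: concavity on each side.} We use the fact that if $\phi$ is log-concave on $\mathbb R$, then so are $\int_t^\infty\phi$ and $\int_{-\infty}^t\phi$, when they are finite~\cite{Prekopa73}.

For $t\le0$ put
\[
\kappa=\tfrac1d-2,\qquad H(t)=e^{-\kappa t}\tilde\gamma(e^t),\qquad \phi(t)=\tfrac{A^2}{d}e^{-\kappa t}\gamma(Ae^t).
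\]
By \eqref{eqn:left} we have $H'=-\phi$, and so $\phi(0)/H(0)=\kappa-\lambda_->0$. Extend $\phi$ to $t>0$ by $\phi(t)=\phi(0)e^{-(\kappa-\lambda_-)t}$. Then $H(t)=\int_t^\infty\phi$ for $t\le0$. By Lemma~\ref{lem:endpoint}, the left derivative of $\log\phi$ at $0$ is
\[
\el\gamma(A-)-\kappa\ \ge\ \el\gamma(A+)-\kappa\ \ge\ \lambda_--\kappa ,
\]
and the last quantity is its right derivative. So the extended $\phi$ is log-concave. Therefore $\tilde\gamma(e^t)$ is positive and log-concave for $t\le0$.

For $t\ge0$ put instead
\[
\kappa=\tfrac1u+2,\qquad H(t)=e^{\kappa t}\tilde\gamma(e^t),\qquad \phi(t)=\tfrac{B^2}{u}e^{\kappa t}\gamma(Be^t).
\]
By \eqref{eqn:right} we have $H'=\phi$, and so $\phi(0)/H(0)=\kappa+\lambda_+>0$. Extend $\phi$ to $t<0$ by $\phi(t)=\phi(0)e^{(\kappa+\lambda_+)t}$. Then $H(t)=\int_{-\infty}^t\phi$ for $t\ge0$. The right derivative of $\log\phi$ at $0$ is $\kappa+\el\gamma(B+)\le\kappa+\lambda_+$, so the extension is again log-concave. Therefore $\tilde\gamma(e^t)$ is positive and log-concave for $t\ge0$.

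We have shown that $\log\tilde\gamma(e^t)-\theta t$ is continuous and is concave on each half-line. By \eqref{eqn:junction}, its left derivative at $0$ is non-negative and its right derivative is non-positive. So it is concave on $\mathbb R$ with a maximum at $0$, which means that $F$ is peaked at the target. \qed

\end{document}
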